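# Quadratic penalties and the margin: sharp lower bounds for the hinge excess risk of support vector machines

Claude

*Autonomous unpublished manuscript*

We study the hinge excess risk of the unconstrained, unclipped support vector machine under a margin condition with parameter $\kappa$. Tarigan and van de Geer (2006) conjectured that a quadratic penalty chosen without the labels cannot adapt to $\kappa$. We prove this for all kernels and every infinite class of Bayes rules: in the worst case over all feature distributions, the rate $n^{-\kappa/(2\kappa-1)}$ is attained for at most one $\kappa$. For thresholds, uniform features and possibly randomized kernels of resolution $1/n$, we find the exact trade-off between the rate exponents at $\kappa=1$ and at a given $\kappa>1$. Finally, for a kernel fixed before sampling, even an oracle choice of the regularization parameter from a polynomial range misses the fast rate. For unions of two intervals and $\kappa>1$, the best distribution-free rate is then $n^{-(2\kappa-1)/(4\kappa-3)}$, up to logarithmic factors.

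*Keywords:* adaptation; binary classification; hinge loss; kernel; lower bound; margin; support vector machine

## 1. Introduction

Consider a pair $(X,Y)$ with distribution $P$, consisting of a feature $X\in\mathcal X$ with distribution $Q$ and a label $Y\in\{-1,+1\}$. Put
$$\eta(x):=P(Y=1\mid X=x),\qquad \mu:=2\eta-1 .$$
The Bayes rule $f^*$ equals $+1$ where $\mu\ge0$ and $-1$ elsewhere. We observe $n$ independent copies $(X_i,Y_i)$ of $(X,Y)$, with empirical distributions $P_n$ and $Q_n$. With $l(z):=(1-z)_+$, let
$$R_n(f):=\frac1n\sum_{i=1}^n l(Y_if(X_i)),\qquad R(f):=\mathbb E\,l(Yf(X)),\qquad \mathcal E(f):=R(f)-R(f^*).$$
The *hinge excess risk* $\mathcal E(f)$ dominates the excess probability of misclassification (Zhang 2004), and rates for support vector machines are usually obtained by bounding it.

A *support vector machine* (SVM) is a minimizer
$$\hat f_n\in\arg\min_{f\in H}\{R_n(f)+\lambda\|f\|^2\}.\tag{1}$$
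Here $H$ is a linear space of functions, and $\|\cdot\|$ comes from a positive semidefinite inner product. This covers the reproducing kernel Hilbert space of any kernel, with or without an unpenalized offset. We assume that a minimizer exists and is selected measurably.

Suppose that $f^*$ lies in a Vapnik–Chervonenkis class and that $P$ has margin parameter $\kappa\ge1$ (Condition A below). Up to logarithmic factors, minimizing the number of training errors then gives the *fast rate*
$$n^{-\beta_\kappa},\qquad \beta_\kappa:=\frac{\kappa}{2\kappa-1},$$
without knowledge of $\kappa$ (Tsybakov 2004; Massart and Nédélec 2006). This is also a rate for $\mathcal E$, since for a $\pm1$-valued rule $\mathcal E$ is twice the excess probability of misclassification.

Tarigan and van de Geer (2006) obtained this kind of adaptation from a convex method. They combined hinge loss with an $\ell_1$ penalty whose weight does not depend on the labels. In their Section 2.3 they conjectured that a quadratic penalty cannot do the same when $\lambda$ depends on the features only. They expected that cross validation of $\lambda$ would restore adaptivity.

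Theorem 2.1 proves the conjecture, even when the whole kernel may be chosen from $Q$ and the features. For any infinite class of Bayes rules, in the worst case over $Q$, such a machine has the fast rate for at most one $\kappa$. If it has the fast rate for $\kappa=1$, it has no polynomial rate for any $\kappa>1$. Theorem 4.1 shows that the underlying trade-off is exact for thresholds with uniform features, among possibly randomized kernels of resolution $1/n$.

Theorem 2.2 shows that the expectation about cross validation fails in the distribution-free sense. Let the Bayes rule be a union of two intervals and let $\kappa>1$. Fix any kernel before sampling, and let an oracle pick $\lambda$ from a polynomial range. The best exponent obtainable in this way is
$$\frac{2\kappa-1}{4\kappa-3}<\frac{\kappa}{2\kappa-1}.$$
In terms of the noise exponent $q=1/(\kappa-1)$, the exponent $(q+1)/(q+2)$ becomes $(q+2)/(q+4)$. The quadratic penalty thus halves $q$.

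Most results on (1) are upper bounds. Blanchard *et al.* (2008) prove an oracle inequality for $\kappa=1$ with a label-free $\lambda$, and point out that a corresponding lower bound for the standard algorithm is missing. Steinwart and Scovel (2007) treat Gaussian kernels with $\lambda$ depending on $\kappa$. Lecué (2007) and Hamm and Steinwart (2021) remove that dependence by aggregation and by validation.

Lower bounds valid for all kernels, such as those of Ben-David *et al.* (2002) and Daniely *et al.* (2014), exploit high dimension. In our constructions the Bayes rules span a space of dimension much smaller than $n$. Theorem 2.2 is closer in spirit to the suboptimality of linear estimators (Donoho and Johnstone 1998), although the SVM is not linear in the labels. Theorem 2.1 has the form of a constrained risk inequality (Brown and Low 1996), for a restricted class of estimators.

Section 2 states the conditions and the main theorems. Section 3 collects consequences of the conditions, makes the comparison with the $\ell_1$ penalty, and delimits the results. Section 4 treats thresholds. The proofs are in Sections 5 and 6.

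## 2. Lower bounds for quadratically penalized hinge loss

### 2.1. Conditions

Fix constants $C_0\ge2$ and $0<\eta_0\le\frac14$, and write $\gamma:=\kappa-1$.

**Condition A.** *If $\kappa>1$, then $Q(|\mu|<z)\le(C_0z)^{1/\gamma}$ for all $z>0$. If $\kappa=1$, then $|\mu|\ge1/C_0$ almost surely.*

**Condition B.** *We have $\eta_0\le\eta\le1-\eta_0$.*

These correspond to Condition AA and Assumption 4 of Tarigan and van de Geer (2006).

Let $\mathcal C$ be a class of measurable rules $\mathcal X\to\{-1,+1\}$, and let points of $\mathcal X$ be measurable. We denote by $\mathcal P_\kappa$ the set of all $P$ that satisfy Conditions A and B and whose Bayes rule agrees almost surely with a member of $\mathcal C$. Its subset with a given marginal $Q$ is $\mathcal P_\kappa(Q)$. Note that $\mathcal P_1\subset\mathcal P_\kappa$.

The SVM is *label-free* if $H$, $\|\cdot\|$ and $\lambda$ are determined by $n$, $Q$, $X_1,\dots,X_n$ and an independent randomization.

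The letters $c$ and $C$ denote positive constants that do not depend on $n$, $P$ or the kernel.

### 2.2. Main theorems

For $\kappa>1$ and $\beta_\kappa\le b\le1$, define
$$\Phi_\kappa(b):=\min\Big\{\frac12+\frac{1-b}{2\gamma},\ (1-b)\Big(2+\frac1\gamma\Big)\Big\}.\tag{2}$$
This function is continuous and strictly decreasing, with $\Phi_\kappa(\beta_\kappa)=\beta_\kappa$ and $\Phi_\kappa(1)=0$.

**Theorem 2.1.** *Let $\mathcal C$ be infinite, $\kappa>1$ and $\beta_\kappa<b\le1$. For every label-free SVM,*
$$\sup_{\mathcal P_1}\mathbb E\,\mathcal E(\hat f_n)\le n^{-b+o(1)}\quad\Longrightarrow\quad\sup_{\mathcal P_\kappa}\mathbb E\,\mathcal E(\hat f_n)\ge n^{-\Phi_\kappa(b)-o(1)}.\tag{3}$$

So a machine with the fast rate at $\kappa$ gains no power of $n$ from a better margin. This leads to a dichotomy.

**Corollary 2.1.** *If $\mathcal C$ is infinite, a label-free SVM satisfies $\sup_{\mathcal P_\kappa}\mathbb E\,\mathcal E(\hat f_n)\le n^{-\beta_\kappa+o(1)}$ for at most one $\kappa\ge1$. If $\mathcal C$ is finite, some label-free SVM has $\sup_{\mathcal P_\kappa}\mathbb E\,\mathcal E(\hat f_n)=O(n^{-\beta_\kappa})$ for every $\kappa\ge1$.*

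We next allow $\lambda$ to depend on the labels, and even on $P$. Write $\hat f_{n,\lambda}$ for the solution of (1).

**Theorem 2.2.** *Let $\mathcal X=\mathbb R$, and let $\mathcal C$ consist of the rules for which $\{f=1\}$ is a union of at most two intervals. Fix $\kappa>1$ and $D\ge1$, and put $\beta:=(2\kappa-1)/(4\kappa-3)$. For all large $n$ the following hold.*

(i) *There is a $Q$, uniform on a finite set, with this property. For every $(H,\|\cdot\|)$ that is fixed before sampling, some $P\in\mathcal P_\kappa(Q)$ satisfies*
$$\mathbb P\Big(\inf_{n^{-D}\le\lambda\le n^{D}}\mathcal E(\hat f_{n,\lambda})\ge n^{-\beta}(\log n)^{-C}\Big)\ge\frac12 .$$

(ii) *For every $Q$ there is a kernel, depending only on $Q$, $n$ and $\kappa$, such that with $\lambda=n^{-\beta}$,*
$$\sup_{\mathcal P_\kappa(Q)}\mathbb E\,\mathcal E(\hat f_{n,\lambda})\le n^{-\beta}(\log n)^C .$$

In part (i) the kernel may also depend on $Q$, $n$ and $\kappa$. It need not be normalized, so only the ratio of the two ends of the range of $\lambda$ matters.

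## 3. On the conditions

### 3.1. Two elementary lemmas

Write $\mu_0:=|\mu|\wedge\eta_0$, and
$$\nu(f):=R_n(f)-R(f),\qquad \xi(f):=(P_n-P)(Yf(X)).$$

**Lemma 3.1.** *Under Condition B, every $f$ satisfies*
$$\int\mu_0|f-f^*|\,dQ\le\mathcal E(f)\le\int|f-f^*|\,dQ,\qquad \eta_0\int(|f|-1)_+\,dQ\le\mathcal E(f).$$
*If $|f|\le1$, then $\mathcal E(f)=\int|\mu||f-f^*|\,dQ$. These relations also hold pointwise, for the conditional excess loss given $X=x$. Under Condition A, every $g$ with $|g|\le2$ satisfies*
$$\int|g|\,dQ\le C\Big(\int|\mu||g|\,dQ\Big)^{1/\kappa}.\tag{4}$$

**Proof.** By symmetry, take $f^*(x)=1$. The conditional excess loss vanishes at $1$. Its slope is $1-\eta$ on $(1,\infty)$, $-\mu$ on $(-1,1)$ and $-\eta$ on $(-\infty,-1)$. This gives the first assertions.

For $\kappa>1$, the left side of (4) is at most $z^{-1}\int|\mu||g|\,dQ+2(C_0z)^{1/\gamma}$, and we optimize over $z$. The case $\kappa=1$ is immediate. □

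We say that an event holds *with high probability* if its complement has probability $O(n^{-2})$, uniformly in $P$.

**Lemma 3.2.** *Assume Condition B, and divide $\mathcal X$ into $M\le n/\log^4n$ cells of mass $1/M$. With high probability, every $f$ that is constant on cells satisfies*
$$|\nu(f)+\xi(f)|\le\frac{\mathcal E(f)}{\eta_0\log n}.$$

**Proof.** Since $l(z)=1-z+(z-1)_+$, we have $\nu(f)+\xi(f)=(P_n-P)(Yf-1)_+$. By Bernstein's inequality, with high probability
$$|(P_n-P)(X\in A,\,Y=y)|\le\frac{1}{M\log n}$$
for all cells $A$ and both $y$. Hence $|\nu(f)+\xi(f)|\le\int(|f|-1)_+\,dQ/\log n$, and Lemma 3.1 applies. □

### 3.2. Comparison with the $\ell_1$ penalty

Theorem 2.1 of Tarigan and van de Geer (2006) bounds the supremum norm of the candidate functions, while (1) does not. The following variant of their argument shows that this bound is not the source of the difference.

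**Lemma 3.3.** *Let $\mathcal C$ be as in Theorem 2.2, and let $M\le n/\log^4n$ be a power of two. Let $Q$ be uniform on $M$ points, or uniform on $[0,1)$ with $M\asymp n/\log^4n$. Let $\psi_1,\dots,\psi_M$ be the orthonormal Haar system on the $M$ points or on $M$ equal cells. Take $\lambda=C_1\sqrt{\log n/n}$, with $C_1$ a large universal constant. The minimizer $\hat f$ of $R_n(\sum\alpha_k\psi_k)+\lambda\sum|\alpha_k|$ over $\mathbb R^M$ satisfies, for every $\kappa\ge1$,*
$$\sup_{\mathcal P_\kappa(Q)}\mathbb E\,\mathcal E(\hat f)=O(n^{-\beta_\kappa}\log^4n).$$

**Proof.** There is a $\pm1$-valued $f^\circ=\sum_{k\in S}\alpha^\circ_k\psi_k$ with $|S|=O(\log n)$ and $\mathcal E(f^\circ)=O(\log^4n/n)$. With high probability, $\max_k|\xi(\psi_k)|\le\lambda$. Comparison with $f^\circ$ and Lemma 3.2 then give
$$(1-o(1))\,\mathcal E(\hat f)\le2\mathcal E(f^\circ)+2\lambda\sum_{k\in S}|\hat\alpha_k-\alpha_k^\circ| .$$
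Let $\tilde f$ be $\hat f$ clipped to $[-1,1]$. Clipping does not increase the loss, so Lemma 3.1 yields
$$|\hat\alpha_k-\alpha^\circ_k|\le\|\tilde f-f^\circ\|_{L_2(Q)}+\sqrt M\,\|\hat f-\tilde f\|_{L_1(Q)}\le C\big(\mathcal E(\hat f)+\mathcal E(f^\circ)\big)^{1/(2\kappa)}+C\sqrt M\,\mathcal E(\hat f).$$
As $\lambda|S|\sqrt M\to0$, we obtain $\mathcal E(\hat f)\le C\mathcal E(f^\circ)+C(\lambda|S|)^{2\beta_\kappa}$. On the exceptional event, use $\mathcal E(\hat f)\le1+1/\lambda$. □

The lemma applies to the distribution $Q$ constructed for Theorem 2.2(i). There the $\ell_1$ penalty with a universal weight beats every fixed kernel, with oracle tuning over a polynomial range, by a power of $n$.

### 3.3. Scope

Like the conjecture, our results concern the hinge excess risk of the solution of (1). They give no lower bound for a clipped solution, or for the probability of misclassification, which can converge faster (see, for example, Cabannes and Vigogna 2022).

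The least favourable $Q$ in Section 2 is discrete and depends on $n$. In Section 4 it is fixed and continuous. Theorem 2.2 does not cover a choice of the kernel itself, for instance of its width, from the sample.

## 4. An example: thresholds with uniform features

Let $Q$ be uniform on $[0,1)$, and let $\mathcal C$ consist of the thresholds $2\cdot1_{[0,t)}-1$, $0\le t\le1$. Let $m$ be the power of two with $n/2<m\le n$, and divide $[0,1)$ into $m$ equal *pixels*. An SVM has *resolution* $1/n$ if all members of $H$ are constant on pixels. This includes every quadratic penalty on the Haar system of Lemma 3.3.

**Theorem 4.1.** *Let $\kappa>1$, and take all suprema over distributions with this marginal $Q$.*

(i) *For $\beta_\kappa<b\le1$, implication (3) holds for every label-free SVM of resolution $1/n$.*

(ii) *For $\beta_\kappa\le b<1$, there is a label-free SVM of resolution $1/n$, with a randomized kernel, such that for large $n$*
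$$\sup_{\mathcal P_1(Q)}\mathbb E\,\mathcal E(\hat f_n)\le n^{-b}(\log n)^C,\qquad \sup_{\mathcal P_\kappa(Q)}\mathbb E\,\mathcal E(\hat f_n)\le n^{-\Phi_\kappa(b)}(\log n)^C .$$

Taking $b=\beta_\kappa$ shows that any one prescribed $\kappa>1$ can be served at the fast rate. For $\kappa=2$, the frontier is the polygon through $(\frac23,\frac23)$, $(\frac45,\frac35)$ and $(1,0)$. By Lemma 3.3, the $\ell_1$ penalty reaches $(1,\frac23)$.

The kernel in part (ii) is defined as follows. Let $M$ be the power of two with $n^b\le M<2n^b$, and divide $[0,1)$ into $M$ equal cells. Let $\phi_1,\dots,\phi_M$ be the Haar functions on these cells, including the constant, scaled to take values in $\{0,\pm1\}$. Let $q_k$ be the length of the support of $\phi_k$.

Group the pixels into $m/2$ adjacent pairs, and give each pair an independent uniform index in $\{1,\dots,M\}$. Let $\chi_k$ equal $+1$ on the left pixel and $-1$ on the right pixel of every pair with index $k$, and $0$ elsewhere. With $\varepsilon:=n^{-\Phi_\kappa(b)}$, put
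$$\psi_k:=\phi_k+\chi_k,\qquad \lambda_k:=\varepsilon\wedge\frac{q_k}{\log^2n},\qquad \mathcal K(x,x'):=\sum_{k=1}^M\frac{\psi_k(x)\psi_k(x')}{\lambda_k},\tag{5}$$
and take $\lambda=1$.

The kink of the hinge function turns the oscillations $\chi_k$ into an implicit $\ell_1$ penalty of weight about $n^{-b}$. This is related to writing an $\ell_1$ penalty as pseudo-observations in least absolute deviation regression (Wang *et al.* 2007). Here real observations play that part, so the penalty is paid for in hinge risk.

## 5. Proof of Theorems 2.1 and 2.2

For a rule $f$, a set $Z$ and $0<s\le\frac12$, let $P[f,Z,s]$ have marginal $Q$ and
$$\mu=sf\ \text{ on }Z,\qquad \mu=\tfrac12f\ \text{ off }Z.$$
Write $P[f]$ when $s=\frac12$. If $f\in\mathcal C$, then $P[f]\in\mathcal P_1$, and $P[f,Z,s]\in\mathcal P_\kappa$ whenever $Q(Z)\le(2s)^{1/\gamma}$. For these distributions Lemma 3.1 holds with $\eta_0=\frac14$.

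### 5.1. Proof of Theorem 2.1

We first show that a machine with small risk cannot gain much in its training objective by fitting noise. We then build a function that does gain much, from the machine's own solutions to easy problems.

Lemmas 5.1–5.3 use the following set-up.

**(S1)** Up to a null set, $\mathcal X$ is divided into cells $A_1,\dots,A_M$ of mass $h=1/M\ge1/n$. The class $\mathcal C$ contains a rule $f_0$ and rules $f_j,f_j'$ with $f_j-f_j'=2f_01_{A_j}$ almost surely, for $j=1,\dots,M$.

**(S2)** The cells are divided into finitely many pixels, on which these rules and all members of $H$ are constant. There is an event $\Omega$, determined by the features and of probability at least $\frac12$, on which $h/2\le Q_n(A_j)\le2h$ for all $j$, and $Q_n(A)\le\rho Q(A)$ for all pixels $A$.

**(S3)** The cells are arranged in $B$ groups of equal size. With $w:=B/M$, the number $\tau\in\{\frac14,\frac18,\dots\}$ satisfies $w\le(2\tau)^{1/\gamma}$ and $\tau\le1/(40\sqrt{nh})$.

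Let $\epsilon_1\le\epsilon_\kappa$ be the suprema of $\mathbb E\,\mathcal E(\hat f_n)$ over $\mathcal P_1(Q)$ and $\mathcal P_\kappa(Q)$. We may assume that they are finite. Put
$$r:=\sqrt{h/n},\qquad \Delta:=40\rho\,\epsilon_\kappa\log_2(1/\tau).$$

Let $\mathbf X$ stand for the features together with the randomization. We write $E$ for expectation given $\mathbf X$, and $\bar{\mathbb E}$ for the average over $\mathbf X$ given $\Omega$. Absorb $\lambda$ in the norm. For a label vector $Y$, let $\hat f_Y$ be the solution, and set
$$F_Y(u):=R_n(u)+\|u\|^2,\qquad D_Y(u):=F_Y(u)-F_Y(\hat f_Y).$$
Since $R_n$ is convex and the penalty is quadratic,
$$\|u-\hat f_Y\|^2\le D_Y(u),\qquad u\in H.\tag{6}$$
Since $l$ is Lipschitz and $F_{Y'}(u)-F_{Y'}(\hat f_Y)\le D_{Y'}(u)$, any two label vectors satisfy
$$D_Y(u)\le D_{Y'}(u)+\frac2n\sum_{i:\,Y_i\ne Y_i'}|u-\hat f_Y|(X_i).\tag{7}$$

For each rule $f$ in (S1), define, with labels drawn from $P[f]$,
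$$u_f:=E\hat f_Y\in H,\qquad e_f:=E\,Q_n|\hat f_Y-f| .$$
Jensen's inequality, Lemma 3.1 and (S2) give
$$Q_n|u_f-f|\le e_f,\qquad \bar{\mathbb E}e_f\le8\rho\epsilon_1.\tag{8}$$
Let $d(f,Z,s):=E\,D_Y(u_f)$, with labels drawn from $P[f,Z,s]$.

**Lemma 5.1.** *We have $d(f,Z,\frac12)\le2e_f$. If $Z$ is a union of at most $B$ cells, then $\bar{\mathbb E}\,d(f,Z,\tau)\le\Delta$.*

**Proof.** Under $P[f]$ we have $\|u_f\|^2\le E\|\hat f_Y\|^2$. Hence $d(f,Z,\frac12)\le E\,Q_n|u_f-\hat f_Y|\le2e_f$.

Let $\tau\le s\le\frac14$, and draw $Y$ from $P[f,Z,s]$. Obtain $Y'$ by reversing each label in $Z$ that disagrees with $f$, independently and with probability $s/(1-s)\le2s$. Then $Y'$ follows $P[f,Z,2s]$. In (7), the function $\hat f_Y$ does not depend on which labels are reversed. Averaging first over the reversals therefore gives
$$d(f,Z,s)\le d(f,Z,2s)+4se_f+4s\,E\,Q_n(1_Z|\hat f_Y-f|).$$
Since $P[f,Z,s]\in\mathcal P_\kappa(Q)$, Lemma 3.1 and (S2) bound the average of the last term by $8\rho\epsilon_\kappa$. Summing over $s=\tau,2\tau,\dots,\frac14$, we find
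$$\bar{\mathbb E}\,d(f,Z,\tau)\le32\rho\epsilon_1+8\rho\epsilon_\kappa\log_2(1/\tau)\le\Delta.\qquad\square$$

Put $\delta_j:=(u_{f_j}-u_{f_j'})/2$. By (8), this element of $H$ approximates $f_01_{A_j}$. Its norm is also small.

**Lemma 5.2.** *If $\rho\epsilon_1\le r/320$, then $\bar{\mathbb E}\|\delta_j\|^2\le5(\Delta\wedge h)$ for all $j$.*

**Proof.** By (6), every label vector $Y$ satisfies
$$2\|\delta_j\|^2\le D_Y(u_{f_j})+D_Y(u_{f_j'}).\tag{9}$$

We first apply Le Cam's two-point argument. On $\Omega$, the laws of $Y$ under $P[f_j,A_j,\tau]$ and $P[f_j',A_j,\tau]$ differ in at most $2nh$ coordinates. Their Kullback–Leibler divergence is at most $6nh\tau^2$. By (S3) and Pinsker's inequality, their pointwise minimum has mass at least $\frac12$. Summing (9) against this minimum gives
$$\|\delta_j\|^2\le d(f_j,A_j,\tau)+d(f'_j,A_j,\tau),$$
so $\bar{\mathbb E}\|\delta_j\|^2\le2\Delta$.

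Next, draw $Y$ from $P[f_j]$, and reverse all labels in $A_j$ to get $Y'$, which follows $P[f_j']$. By (7) and Lemma 5.1, on $\Omega$,
$$E\,D_Y(u_{f_j'})\le2e_{f_j'}+2(e_{f_j'}+4h+e_{f_j}).$$
Now (9) gives $\|\delta_j\|^2\le2e_{f_j}+2e_{f_j'}+4h$. The average of this bound is at most $32\rho\epsilon_1+4h\le5h$, because $r\le h$. □

**Lemma 5.3.** *If $\rho\epsilon_1\le r/320$ and $B>64000$, then*
$$\Delta\,(\Delta\wedge h)\ge\frac{w}{64000\,n}.$$

**Proof.** Work on $\Omega$. Choose one cell uniformly from each group, independently, and let $Z$ be their union. Draw the labels from $P[f_0,Z,\tau]$. In this proof $E$ also averages over $Z$. Put
$$S_j:=P_n(Yf_01_{A_j}).$$

Let $E_j$ denote expectation given $\mathbf X$ and $A_j\subset Z$, and let $\zeta_j:=\operatorname{sign}(S_j-E_jS_j)$. Define
$$v_j:=\tfrac12-\tfrac14(\zeta_j-E_j\zeta_j)\ \text{ if }A_j\subset Z,\qquad v_j:=0\ \text{ otherwise}.$$
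Then $0\le v_j\le1$ and $Ev_j=w/2$.

Under $E_j$, the variable $W:=n(S_j-E_jS_j)$ is a sum of at least $nh/2$ independent centred terms. Each is bounded by $5/4$ and has variance at least $15/16$. Thus $E_jW^4\le5(E_jW^2)^2$, and Hölder's inequality gives $E_j|W|\ge(E_jW^2/5)^{1/2}\ge0.3\sqrt{nh}$. Also $E_jS_j\le2\tau h\le r/20$. Consequently
$$E_j(v_jS_j)=\tfrac12E_jS_j-\tfrac14E_j|S_j-E_jS_j|\le-r/20.\tag{10}$$

For $0\le a\le1$, consider
$$g:=\Big(1-\frac{aw}2\Big)u_{f_0}-a\sum_j\Big(v_j-\frac w2\Big)\delta_j\in H,\qquad g^\circ:=f_0\Big(1-a\sum_jv_j1_{A_j}\Big).$$
Replacing $u_{f_0}$ by $f_0$ and $\delta_j$ by $f_01_{A_j}$ turns $g$ into $g^\circ$. As $E|v_j-w/2|\le w$, (8) gives
$$\bar{\mathbb E}E\,Q_n|g-g^\circ|\le8\rho\epsilon_1(1+aB).$$
The hinge loss is linear on $[-1,1]$, so $R_n(g^\circ)-R_n(f_0)=a\sum_jv_jS_j$. By (10), its mean is at most $-aBr/20$. Using (8) once more,
$$\bar{\mathbb E}E\,[R_n(u_{f_0})-R_n(g)]\ge\frac{aBr}{20}-16\rho\epsilon_1-8aB\rho\epsilon_1\ge\frac{aBr}{40}-\Delta.$$

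The random sum in $g$ is centred. Its parts from different groups are independent, and at most one $v_j$ per group is non-zero. Since the penalty is quadratic,
$$E\|g\|^2\le\|u_{f_0}\|^2+a^2w\sum_j\|\delta_j\|^2 .$$
We have $D_Y(u_{f_0})\ge F_Y(u_{f_0})-F_Y(g)$. Lemmas 5.1 and 5.2 therefore yield
$$2\Delta+5a^2B(\Delta\wedge h)\ge aBr/40 .$$

This remains true with $\Delta':=\Delta\vee r$ in place of $\Delta$. The choice $a=r/(400(\Delta'\wedge h))\le1$ gives
$$\Delta'(\Delta'\wedge h)\ge Br^2/64000.$$
As $B>64000$, we must have $\Delta'>r$, so $\Delta'=\Delta$. Finally, $Br^2=w/n$. □

**Proof of Theorem 2.1.** Fix $b'\in(\beta_\kappa,b)$. Choose $M$, $1/\tau$ and $1/w$ to be powers of two that satisfy the inequalities in (S3), with
$$h\asymp n^{1-2b'},\qquad \tau\asymp n^{b'-1},\qquad w\asymp n^{(b'-1)/\gamma}.\tag{11}$$
Then $r\asymp n^{-b'}$. Moreover $B=w/h\to\infty$, because $b'>\beta_\kappa$.

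Take $2^M$ distinct members of $\mathcal C$, and a minimal finite set of points on which they are all distinct. This set has at least $M$ points. By minimality, each of its points is the only one in the set at which some two members differ. Keep $M$ of the points, let $Q$ be uniform on them, and let each point be both a cell and a pixel.

Then (S1) holds for any $f_0\in\mathcal C$, after ordering each pair suitably. Since $nh$ grows like a power of $n$, Chernoff's bound gives (S2) with $\rho=2$.

The hypothesis implies $\rho\epsilon_1=o(r)$. Lemma 5.3 now gives
$$\epsilon_\kappa\ge\frac{c}{\rho\log n}\max\Big\{\sqrt{\frac wn},\ \frac{w}{nh}\Big\}=n^{-\Phi_\kappa(b')-o(1)}.$$
Let $b'\uparrow b$. □

**Proof of Corollary 2.1.** Let $\mathcal C$ be infinite, and suppose that the fast rate holds at $\kappa'<\kappa$. As $\mathcal P_1\subset\mathcal P_{\kappa'}$, Theorem 2.1 applies with $b=\beta_{\kappa'}>\beta_\kappa$. Since $\Phi_\kappa(b)<\beta_\kappa$, the fast rate fails at $\kappa$.

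Let $\mathcal C$ be finite, and let $A$ range over the partition that it generates. Take $\mathcal K(x,x')=\sum_A1_A(x)1_A(x')$ and $\lambda=1/(2n)$. On $A$, the solution is the sign of the sum of the labels in $A$.

Put $z_A:=\int_A|\mu|\,dQ$, so that $Q(A)\le Cz_A^{1/\kappa}$ by (4). By Chebyshev's inequality, the expected contribution of $A$ to $\mathcal E(\hat f_n)$ is at most
$$2z_A\min\{1,\ Cz_A^{1/\kappa-2}/n\}=O(n^{-\beta_\kappa}).\qquad\square$$

### 5.2. Proof of Theorem 2.2(i)

Different distributions may now be served by very different values of $\lambda$. A pigeonhole argument will locate two distributions for which $\lambda$ must be small enough to let noise through.

Let $Q$ be uniform on $\{1,\dots,M\}$, where $M$ is the smallest power of two exceeding $n^\beta(\log n)^{c_1}$. Put
$$\sigma:=\sqrt{M/n},\qquad \tau:=\frac{\sigma}{\log^2n},\qquad L:=\lceil2D\log_2n\rceil,\qquad B:=\Big\lfloor \frac{M\tau^{1/\gamma}}L\Big\rfloor .$$
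Since $\beta=(2\gamma+1)/(4\gamma+1)$, we can fix $c_1$ so that, for large $n$,
$$\sigma^2B\ge\log^7n.\tag{12}$$
Let $Z_k:=\{1,\dots,kB\}$ for $0\le k\le L$.

An *instance* is a triple $(k,j,s)$, with $j\in\{1,\dots,M\}\setminus Z_k$ and $s=\pm1$. Its Bayes rule $f^*$ equals $s$ on $Z_k$, $+1$ at $j$, and $-1$ elsewhere. Its distribution is $P[f^*,Z_k,\tau]\in\mathcal P_\kappa(Q)$.

We write $u\cdot v$ and $|u|_1$ for the Euclidean inner product and the $\ell_1$ norm on $\{1,\dots,M\}$. After rescaling the norm, the machine minimizes $MR_n(f)+\frac\lambda2\|f\|^2$ with $\lambda\in[1,n^{2D}]\subset[1,2^L]$. Put $e(f):=M\mathcal E(f)$. By Lemma 3.1,
$$e(f)\ge\tau\sum_{x\in Z_k}|f-f^*|(x)+\frac14\sum_{x\notin Z_k}|f-f^*|(x).\tag{13}$$

Call a sample *typical* for an instance if
$$M|(P_n-P)(X=x,\,Y=y)|\le C_2\sigma\sqrt{\log n}\qquad\text{for all }x,y.$$
For large $C_2$ this has probability tending to one. A typical sample has $\frac12\le MQ_n(\{x\})\le2$ for all $x$. By (13), it also satisfies
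$$M|R_n(f)-R_n(f^*)|\le\Gamma e(f)\ \text{ for all }f,\qquad\Gamma:=1+2C_2\log^{5/2}n.\tag{14}$$

A pair $(u,\lambda)$ is *good* for an instance if $u$ is the solution at $\lambda$ for some typical sample and $e(u)\le\frac1{16}$. For a good pair, (13) gives
$$|u-f^*|_1\le\frac1{16\tau},\qquad\sum_{x\notin Z_k}|u-f^*|(x)\le\frac14.\tag{15}$$
The Karush–Kuhn–Tucker conditions provide numbers $\theta_i\in[0,1]$, with $\theta_i=1$ whenever $Y_iu(X_i)<1$, such that
$$\lambda\langle u,v\rangle=g\cdot v\ \text{ for all }v\in H,\qquad g(x):=\frac Mn\sum_{i:\,X_i=x}\theta_iY_i.\tag{16}$$
We call $g$ the *multiplier* of the pair. It satisfies $|g|\le2$.

We argue by contradiction, and assume:

**(H)** For every instance, with probability greater than $\frac12$, some $\lambda$ in the range gives $e(\hat f_{n,\lambda})\le\frac1{16}$.

Refuting (H) proves part (i), with the lower bound $1/(16M)$. Under (H), every instance has good pairs.

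The first lemma is a form of the usual stability argument for regularized methods (see Bousquet and Elisseeff 2002).

**Lemma 5.4.** *If $(u,\lambda)$ is good for $(k,j,s)$ and $(u',\lambda')$ is good for $(k,j',s)$, then*
$$\|u-u'\|^2\le\frac{10\Gamma}{\lambda\wedge\lambda'}.$$

**Proof.** Let $e$ and $R_n$ refer to the first instance and its sample. The two distributions differ only at $j$ and $j'$. So Lemma 3.1 and (15) give $e(u')\le\frac1{16}+4+\frac14$. By the optimality of $u$ and (14),
$$\lambda\langle u,u-u'\rangle\le M(R_n(u')-R_n(u))\le5\Gamma .$$
In the same way, $\lambda'\langle u',u'-u\rangle\le5\Gamma$. Divide by $\lambda$ and $\lambda'$, and add. □

Let $\Lambda(k,j,s)$ be the supremum of $\lambda$ over the good pairs of the instance, and put
$$\Lambda_k:=\min_j\max_s\Lambda(k,j,s)\in[1,2^L].$$
There is a $k\in\{1,\dots,L\}$ with $\Lambda_k\le2\Lambda_{k-1}$. Fix this $k$, write $Z:=Z_k$ and $\Lambda:=\Lambda_k$, and let $j_0$ attain the minimum. All good pairs of the two instances $(k,j_0,\pm1)$ then have $\lambda\le\Lambda$.

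**Lemma 5.5.** *There are a set $J\subset Z$ with $|J|\le B$, functions $\delta_j\in H$ for $j\in J$, and a subspace $V\subset H$ of dimension at least $B-4$, with the following properties. We have $\|\delta_j\|^2\le20\Gamma/\Lambda$. Each $v\in V$ vanishes on $\{1,\dots,M\}\setminus Z$ and equals $\sum_{j\in J}v(j)\delta_j$.*

**Proof.** For each $j\notin Z_{k-1}$, choose a sign $s_j$ and a good pair $(u_j,\lambda_j)$ for $(k-1,j,s_j)$ with $\lambda_j\ge\Lambda/4$. For each sign that occurs, select one index with that sign as its representative. Let $T$ be the set of these at most two indices, and let $t(j)$ be the representative of $s_j$.

Let $I$ be the complement of $Z_{k-1}\cup T$. For $j\in I$, put $d_j:=(u_j-u_{t(j)})/2$. Lemma 5.4 gives $\|d_j\|^2\le10\Gamma/\Lambda$. By (15), the restriction of $d_j$ to $I$ is within $\frac14$ of $1_{\{j\}}$ in $\ell_1$ norm.

By the Neumann series, the matrix $(d_j(i))_{i,j\in I}$ is invertible, and the columns of its inverse have $\ell_1$ norm at most $\frac43$. We thus obtain linear combinations $\delta_j$ of the $d_i$ with $\delta_j=1_{\{j\}}$ on $I$ and $\|\delta_j\|^2\le20\Gamma/\Lambda$.

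Take $J:=I\cap Z$, so that $B-2\le|J|\le B$. Let $V$ consist of the elements of the span of $\{\delta_j:j\in J\}$ that vanish on $T$. □

**Lemma 5.6.** *For each $s=\pm1$, the instance $(k,j_0,s)$ has a good pair whose multiplier satisfies*
$$s\sum_{x\in Z}g(x)\le-1/\tau.$$

**Proof.** Fix a good pair $(\bar u,\bar\lambda)$ of this instance with $\bar\lambda\ge\Lambda(k,j_0,s)/2$, and let $\bar g$ be its multiplier. These objects and $V$ are non-random.

Draw a sample from the instance. Condition on features with $\frac12\le MQ_n(\{x\})\le2$ for all $x$, and let $E$ be the conditional expectation. For $x\in Z$, put
$$S(x):=\frac Mn\sum_{i:\,X_i=x}Y_i,\qquad \zeta(x):=S(x)-ES(x).$$
Then $|ES(x)|\le2\tau$. The $\zeta(x)$ are independent, with variances in $[\sigma^2/3,\,2\sigma^2]$ and fourth moments $O(\sigma^4)$.

Identify $V$ with a subspace of $\mathbb R^Z$. Let $\Pi$ be the Euclidean projection onto it, and put $v:=\Pi\zeta$. With probability tending to one, all of the following hold:

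(a) $\zeta\cdot v\ge\sigma^2B/4$;

(b) $\max_x|v(x)|\le C\sigma\sqrt{\log n}$;

(c) $\|v\|^2\le\sigma^2B\,\Gamma(\log n)/\Lambda$;

(d) each of $|ES\cdot v|$, $|\bar g\cdot v|$ and $|\sum_Z\zeta|$ is at most $\sigma\sqrt B\log n$.

For (a), the form $\zeta\cdot\Pi\zeta$ has mean at least $\sigma^2(B-4)/3$ and variance $O(\sigma^4B)$. For (b), apply Hoeffding's inequality: $v(x)$ is a weighted sum of centred labels, with squared weights summing to at most $2\sigma^2$. For (c), the covariance matrix of $(v(j))_{j\in J}$ is at most $2\sigma^2$ times the identity. Hence $E\|v\|^2\le2\sigma^2\sum_J\|\delta_j\|^2$, and Markov's inequality applies. For (d), each variable is centred, with variance at most $8\sigma^2LB$.

By (H), some typical sample satisfies (a)–(d) and produces a good pair $(u,\lambda)$. Let $g$ be its multiplier. We have $\lambda\le2\bar\lambda$ and $\lambda\le\Lambda$. By (16), Lemma 5.4, (c) and (d),
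$$|g\cdot v|\le\lambda\|u-\bar u\|\,\|v\|+2|\bar g\cdot v|\le\sqrt{20\Gamma\lambda}\,\|v\|+2|\bar g\cdot v|=O(\sigma\sqrt B\log^3n).$$
This is $o(\sigma^2B)$ by (12). So (a) and (d) give $(S-g)\cdot v\ge\sigma^2B/5$. From (b) we conclude that
$$\sum_{x\in Z}|S(x)-g(x)|\ge\frac{c\,\sigma B}{\sqrt{\log n}}.\tag{17}$$

If $x\in Z$ and $su(x)>-1$, every observation at $x$ with label $-s$ has $\theta_i=1$. Hence $s(S-g)(x)\ge0$. By (15), there are at most $1/(32\tau)$ other points in $Z$, and at each of them $|S-g|\le2$. Therefore (17) and (d) yield
$$s\sum_Zg=s\sum_ZS-\sum_Zs(S-g)\le2\tau LB+\sigma\sqrt B\log n+\frac1\tau-\frac{c\,\sigma B}{\sqrt{\log n}} .$$
By (12) and the choice of $\tau$, each of the three positive terms is $o(\sigma B/\sqrt{\log n})$. So the right side is at most $-1/\tau$ for large $n$. □

To finish, let $(u^s,\lambda^s)$ and $g^s$ be given by Lemma 5.6. The two Bayes rules differ exactly on $Z$. So (15) gives $|u^s-u^{-s}-2s1_Z|_1\le1/(8\tau)$, and by (16),
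$$\lambda^s\langle u^s,u^s-u^{-s}\rangle\le2s\sum_Zg^s+\frac1{4\tau}<0,\qquad s=\pm1.$$
Dividing by $\lambda^s$ and adding gives $\|u^{+1}-u^{-1}\|^2<0$. This contradiction refutes (H). □

### 5.3. Proof of Theorem 2.2(ii)

Put $\varepsilon:=n^{-\beta}=\lambda$. Starting from $x_0=-\infty$, let $x_j$ be the smallest point with $Q((x_{j-1},x_j])\ge\varepsilon$, for as long as one exists. These intervals and the remaining half-line, which has mass at most $\varepsilon$, form at most $1+1/\varepsilon$ cells.

Arrange the cells, in order, as the leaves of a binary tree of depth $O(\log n)$. Identify each node with the union $A$ of its leaves, and set
$$\mathcal K(x,x'):=\sum_A1_A(x)1_A(x'),\qquad\text{so that}\qquad\|f\|^2=\min\Big\{\sum_Aa_A^2:\ f=\sum_Aa_A1_A\Big\}.$$
Clipping the partial sums of the $a_A$ along each path from the root to $[-1,1]$ increases no $|a_A|$. So clipping $f$ increases neither its norm nor its loss. The solution $\hat f$ is unique, and hence $|\hat f|\le1$.

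Take the version of $f^*$ that lies in $\mathcal C$. Let $f^\circ$ equal $f^*(x_j)$ on $(x_{j-1},x_j]$, and $-1$ on the last cell. The rule $f^*$ is non-constant on at most four cells, and $Q((x_{j-1},x_j))\le\varepsilon$. Hence $\mathcal E(f^\circ)\le10\varepsilon$. The set $\{f^\circ=1\}$ is a disjoint union of $O(\log n)$ nodes, so $\|f^\circ\|^2=O(\log n)$. With $d:=\hat f-f^\circ$, optimality gives
$$\mathcal E(\hat f)+\varepsilon\|\hat f\|^2\le\mathcal E(f^\circ)+\varepsilon\|f^\circ\|^2+\xi(d).\tag{18}$$

Let $\sigma:=C_3\sqrt{\log n/(n\varepsilon)}$. Let $Z$ consist of the last cell and the cells in which more than half of the mass has $|\mu|<\sigma$. Then $Q(Z)\le\varepsilon+2(C_0\sigma)^{1/\gamma}$. For large $C_3$, Bernstein's inequality gives $|\xi(1_A)|\le\sigma Q(A)/4$ for all cells $A$ outside $Z$, with high probability. In that case
$$|\xi(d1_{Z^c})|\le\frac\sigma4\int_{Z^c}|d|\,dQ\le\frac12\int|\mu||d|\,dQ\le\frac{\mathcal E(\hat f)+\mathcal E(f^\circ)}2 .$$

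Next let $W:=(P_n-P)(Y1_Z(X)\mathcal K(X,\cdot))$. Then
$$\xi(d1_Z)=\langle d,W\rangle\le\varepsilon\|\hat f\|^2+\varepsilon\|f^\circ\|^2+\frac{\|W\|^2}{2\varepsilon},\qquad\mathbb E\|W\|^2\le\frac{CQ(Z)\log n}n .$$
Insert these bounds in (18), and use $\mathcal E(\hat f)\le2$ on the exceptional event. This gives
$$\mathbb E\,\mathcal E(\hat f)\le(\log n)^C\big(\varepsilon+(n\varepsilon)^{-1-1/(2\gamma)}\big).$$
By the choice of $\beta$, the two terms in the bracket are equal. □

## 6. Proof of the results in Section 4

**Proof of Theorem 4.1(i).** Use the parameters (11), with $A_j=[(j-1)h,jh)$. Let $f_0\equiv1$, and let $f_j$ and $f_j'$ be the thresholds at $jh$ and $(j-1)h$. Then (S1) holds. Chernoff's bound gives (S2) for the pixels of Section 4, with $\rho=O(\log n)$. Lemma 5.3 now applies as in the proof of Theorem 2.1. □

We turn to part (ii). Fix $P\in\mathcal P_\kappa(Q)$; all estimates are uniform in $P$. Probabilities refer to both the sample and the random indices. For $\alpha\in\mathbb R^M$, write
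$$u_\alpha:=\sum_k\alpha_k\phi_k,\qquad f_\alpha:=u_\alpha+\sum_k\alpha_k\chi_k,\qquad \operatorname{pen}(\alpha):=\sum_k\lambda_k\alpha_k^2 .$$
The SVM with kernel (5) is $f_{\hat\alpha}$, where $\hat\alpha$ minimizes $R_n(f_\alpha)+\operatorname{pen}(\alpha)$.

For large $n$ we have $\lambda_k\ge1/n$. Since $\operatorname{pen}(\hat\alpha)\le R_n(0)=1$, it follows that $|\hat\alpha|_1\le n$ and $\mathcal E(f_{\hat\alpha})\le1+2n$. Events of probability $O(n^{-2})$ therefore contribute $O(1/n)$ to the risk.

Let $u^\circ=u_{\alpha^\circ}$ be the rule obtained by moving the threshold of $f^*$ to a nearest cell boundary. The vector $\alpha^\circ$ has $O(\log n)$ non-zero entries, each at most one in absolute value. Put
$$T(\alpha):=\mathcal E(f_\alpha)+\frac{\log n}M .$$

Let $U_k$ be the support of $\chi_k$. For any non-random set $S$, two applications of Bernstein's inequality show that, with high probability,
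$$\max_k\Big\{\Big|Q(U_k\cap S)-\frac{Q(S)}M\Big|+\Big|Q_n(U_k\cap S)-\frac{Q(S)}M\Big|\Big\}\le\frac1{M\log n}.\tag{19}$$

**Lemma 6.1.** *With high probability, $T(\alpha^\circ)\le C(\log n)/M$, and for all $\alpha$,*
$$\frac{|\alpha|_1+|\alpha-\alpha^\circ|_1}M+\mathcal E(u_\alpha)+\int\mu_0|u_\alpha-u^\circ|\,dQ\le C\,T(\alpha).$$

**Proof.** Let $S$ be the set of $x$ in left pixels such that $f^*(x)=f^*(x+1/m)$ and $\mu_0\ge z_1$ at both points. By Condition A, $Q(S)\ge\frac13$ for a small constant $z_1$ and large $n$. For $x\in S\cap U_k$,
$$|f_\alpha-f^*|(x)+|f_\alpha-f^*|(x+1/m)\ge2|\alpha_k| .$$
So Lemma 3.1 and (19) give $\mathcal E(f_\alpha)\ge z_1|\alpha|_1/(2M)$.

Applying (19) to $[0,1)$ gives $\int|f_\alpha-u_\alpha|\,dQ\le2|\alpha|_1/M$. The assertions now follow from Lemma 3.1, the Lipschitz property of $l$, and the bounds $|\alpha^\circ|_1=O(\log n)$ and $\int|u^\circ-f^*|\,dQ\le2/M$. □

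**Lemma 6.2.** *With high probability, $|\nu(f_\alpha)+\xi(u_\alpha)|\le o(1)\,T(\alpha)$, uniformly over $|\alpha|_1\le n$.*

**Proof.** By Lemmas 3.2 and 6.1, it suffices to bound $\nu(f_\alpha)-\nu(u_\alpha)$.

Let $G$ be the union of the cells in which at least half of the mass has $\mu_0\ge1/\log n$. By Condition A, $Q(G^c)=o(1)$. By (19), the contribution of $G^c$ is at most
$$\sum_k|\alpha_k|\,(Q_n+Q)(U_k\cap G^c)=o(1)\,|\alpha|_1/M .$$

For the contribution of $G$, consider the dictionary formed by the indicators of the cells in $G$ and the functions $\chi_k1_G$. Condition on indices with $\max_kQ(U_k)\le2/M$. The dictionary then has at most $2M$ members, each bounded by one and with second moment at most $2/M$.

Let $W_K$ be the supremum of $|\nu(u^\circ+d)-\nu(u^\circ)|$ over linear combinations $d$ of the dictionary whose coefficients have $\ell_1$ norm at most $K$. We use symmetrization and the contraction inequality (Ledoux and Talagrand 1991, Theorem 4.12). For $p\ge1$, these bound the $L_p$ norm of $W_K$ by $4K$ times the $L_p$ norm of the largest absolute Rademacher average in the dictionary. Bernstein's inequality then gives
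$$(\mathbb EW_K^p)^{1/p}\le C_pK\sqrt{\frac{\log n}{nM}} .$$
Since $M/n$ decays like a power of $n$, we can take a large fixed $p$ in Markov's inequality. With high probability, $W_K\le K/(M\log^2n)$ for all powers of two $K\in[1,n^3]$.

The functions $(f_\alpha-u^\circ)1_G$ and $(u_\alpha-u^\circ)1_G$ are such combinations. Their coefficients have $\ell_1$ norm at most
$$|\alpha|_1+M\int_G|u_\alpha-u^\circ|\,dQ\le|\alpha|_1+2M\log n\int\mu_0|u_\alpha-u^\circ|\,dQ\le CM\,T(\alpha)\log n .$$
The left side is also $O(n^2)$. The contribution of $G$ is therefore $O(T(\alpha)/\log n)$. □

**Proof of Theorem 4.1(ii).** Put $a:=\hat\alpha-\alpha^\circ$, $d:=u_a$ and $T:=T(\hat\alpha)$. By optimality and the two lemmas, with high probability,
$$(1-o(1))\,T+\operatorname{pen}(\hat\alpha)\le\frac{C\log n}M+\operatorname{pen}(\alpha^\circ)+\xi(d).\tag{20}$$

Choose a power of two $h\asymp n^{1-2b}/\log^2n$, and call the dyadic intervals of length $h$ *blocks*. Split $d=d_1+d_2$, where $d_1$ contains the terms with $q_k>h$. Then $d_1$ is constant on blocks, and $\int|d_2|\,dQ\le h|a|_1$.

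With high probability, $|\xi(1_A)|$ for all blocks $A$, and $|\xi(\phi_k)|$ for all $k$ with $q_k\le h$, are at most
$$\xi^*:=C\sqrt{h\log n/n}=o(1/M).$$
By Lemma 6.1, $|\xi(d_2)|\le\xi^*|a|_1=o(T)$.

Put $\sigma:=\xi^*(\log n)/h\asymp n^{b-1}\log^{5/2}n$. Let $Z$ be the union of the blocks in which more than half of the mass has $\mu_0<\sigma$. Again by Lemma 6.1,
$$|\xi(d_11_{Z^c})|\le\frac{2\xi^*}h\int_{\mu_0\ge\sigma}|d_1|\,dQ\le\frac2{\log n}\int\mu_0|d|\,dQ+2\xi^*|a|_1=o(T).$$
We may therefore replace $\xi(d)$ in (20) by $\xi(d_11_Z)$.

*The bound on $\mathcal P_\kappa(Q)$.* We have
$$\xi(d_11_Z)\le\tfrac14\operatorname{pen}(a)+V\le\tfrac12\operatorname{pen}(\hat\alpha)+\tfrac12\operatorname{pen}(\alpha^\circ)+V,\qquad V:=\sum_{k:\,q_k>h}\frac{\xi(\phi_k1_Z)^2}{\lambda_k}.$$
Each point lies in the support of $O(\log n)$ Haar functions, and $Q(Z)\le2(C_0\sigma)^{1/\gamma}$ for large $n$. Hence
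$$\mathbb EV\le(\log n)^C\,n^{-1-(1-b)/\gamma}\max\{n^{2b-1},\,1/\varepsilon\}\le(\log n)^C\varepsilon,$$
where the last step uses the two terms of (2). Also $\operatorname{pen}(\alpha^\circ)=O(\varepsilon\log n)$, and $1/M\le\varepsilon$ because $\Phi_\kappa(b)\le b$. So (20) gives $\mathbb E\,\mathcal E(f_{\hat\alpha})\le\varepsilon(\log n)^C$.

*The bound on $\mathcal P_1(Q)$.* Here $\mu_0$ is bounded away from zero. So $Z$ is empty for large $n$, and $\int|d|\,dQ\le CT$. Since $|a_k|\le q_k^{-1}\int|d|\,dQ$ and $\lambda_k\le q_k/\log^2n$,
$$\operatorname{pen}(\alpha^\circ)-\operatorname{pen}(\hat\alpha)\le2\sum_k\lambda_k|\alpha_k^\circ||a_k|\le\frac C{\log n}\int|d|\,dQ=o(T).$$
Now (20) gives $T\le C(\log n)/M\le Cn^{-b}\log n$ with high probability. □
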